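# How Accurate Must the Source Be? Thresholds for Test-Time Adaptation of Linear Heads with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled target data can determine the correct classifier without enabling an efficient algorithm to find it. We ask *how accurate a source model must be for efficient test-time adaptation, and whether entropy minimization attains this limit.* We study linear softmax heads on frozen features, with a fixed number of classes and a well-conditioned true head. The target is a light-tailed, $\beta$-Hölder distribution from which a thin band of margin $\gamma$ around the true boundary has been removed. In this model, the critical source error is $\gamma^{1/(\beta+1)}$. Below a constant multiple of it, online gradient descent reaches any target error in polynomial time. Above it by any power of $1/\gamma$, and assuming that learning with errors is hard, no polynomial-time learner removes even one percent of the source errors on worst-case binary instances. For $\beta\le1$, ordinary entropy minimization from a suitably rescaled source attains the threshold. For $\beta>1$, confidence maximization falls short: on one Gaussian instance, no population gradient flow whose per-sample force always reinforces the current prediction improves a source with error of order $\sqrt\gamma$. A signed combination of entropies at $\lceil\beta\rceil$ temperatures removes this barrier and attains the threshold for every $\beta$.

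## 1 Introduction

Test-time adaptation (TTA) updates a source model using unlabeled target inputs, most often by minimizing prediction entropy (Grandvalet & Bengio, 2004; Wang et al., 2021). Anonymous (2027) asks when this is possible and why it corrects errors. That work shows that labels are identifiable if the target splits into recoverable components, the source names those components, and within-class support exceeds cross-class leakage. It also proves that entropy descent helps over a short initial window, given a label-dependent condition on the initial gradient field.

Two questions remain. First, component recovery is assumed there, and the source has only to supply the names. *If the components must be found efficiently, how much more must the source supply?* Second, an early improvement leaves the outcome of adaptation undetermined. *Does entropy minimization succeed whenever an efficient method can?*

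We answer both in a nonparametric model of low-density separation. The learner faces an unknown smooth density, and the only promised trace of the labels is an empty band around the true boundary. A source with error $\varepsilon$ sees this band blurred over a distance $\varepsilon$, as a dip of depth $\gamma/\varepsilon$. Over the same distance, a $\beta$-Hölder density can depart from a polynomial by $\varepsilon^\beta$. The two effects balance at $\varepsilon=\gamma^{1/(\beta+1)}$, and we prove that this is where efficient adaptation ends.

All results concern linear heads under Assumption 3.1. We make three contributions.

1. **Hardness.** Above the threshold exponent, under the learning-with-errors (LWE) assumption, every efficient learner retains a $1-o(1)$ fraction of the source error on some binary instances. For statistical-query learners this holds unconditionally, one logarithmic factor above the threshold. The hard instances satisfy all four structural conditions of Anonymous (2027).
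2. **Convergence and saturation.** Multiclass online entropy minimization drives the error to zero from source error $c\gamma^{1/(1+\min\{\beta,1\})}$. The exponent $1/2$ cannot be improved for confidence-maximizing population flows, even when the density is Gaussian.
3. **Extrapolation.** A new objective, *extrapolated entropy*, succeeds from source error $c\gamma^{1/(\beta+1)}$ for every $\beta>1$.

## 2 Related Work

**Self-training and entropy minimization.** Chen et al. (2020) show that entropy minimization removes independent Gaussian spurious features. Frei et al. (2022) prove convergence from constant source error for mixtures of two rotationally symmetric distributions. Both treat two classes and normalize the weights. Wei et al. (2021) analyze minimizers of a consistency-regularized objective under expansion. Our thin-margin model does not contain these settings. It needs no symmetry or independence, allows several classes, and admits a matching lower bound against all efficient learners. We know of no earlier such optimality result for entropy minimization.

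**Theory of TTA.** Zhou et al. (2026) bound recovery time by assuming that proxy and task gradients are aligned. Jhawar & Wang (2026) study whether unlabeled evidence identifies the best adaptation procedure. We derive the corrective drift from the distribution, and our obstruction persists when the labels are identifiable.

**Low-density separation.** Ben-David et al. (2009) study consistency of low-density separators and raise the question of their computational cost. Pavlidis et al. (2016) search for them using kernel density estimates. Cao & Vempala (2023) find a deleted band efficiently, without a source, in affine images of products of a symmetric log-concave law. We use their deleted-band idea with an unknown smooth density.

**Techniques.** Combining bandwidths to cancel bias is classical (Schucany & Sommers, 1977), as are higher-order kernels for supervised linear classification (Horowitz, 1992). Kühn et al. (2026) use a boundary-layer analysis for supervised softmax training. Our hardness proof uses the passage from LWE to Gaussian samples of Gupte et al. (2022), which builds on Bruna et al. (2021). Mixtures of periodic patterns with different spacings appear in lower bounds for Massart noise (Diakonikolas & Kane, 2022; Diakonikolas et al., 2022). The statistical-query argument follows the hidden-direction method of Diakonikolas et al. (2017).

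## 3 Computational Limits of Test-Time Adaptation

We first define the model and then state the lower bounds. Their proofs are in Appendix A.

### 3.1 Problem Setup and Assumptions

**Heads and targets.** Let $x\in\mathbb R^d$ be a frozen feature vector, let $\tilde x=(x,1)$, and let $2\le K\le d$. A *head* is a matrix $\theta\in\mathbb R^{K\times(d+1)}$ whose rows sum to zero. It predicts the index of the largest entry of $\theta\tilde x$. Heads carry the Frobenius inner product.

The true head $\theta^\star=(W^\star,b^\star)$ has unit norm and determines the labels. Let $g(x)$ be the difference between the two largest entries of $\theta^\star\tilde x$. Given a *background* distribution $q$, the target marginal is
$$\mu=q(\,\cdot\mid g\ge\gamma).$$
We write $L$ for classification error under $\mu$. The learner receives a unit-norm source head $\theta_{\rm s}$ and independent unlabeled samples from $\mu$.

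**Assumption 3.1 ($\beta$-Smooth Instance).** Fix $\beta>0$ and $\Lambda\ge1$.

- **(S1) Conditioning.** $\|W^{\star\top}u\|\ge\|u\|/\Lambda$ whenever the entries of $u\in\mathbb R^K$ sum to zero. Let $x_0$ be the least-norm point at which all true logits tie.
- **(S2) Smoothness and tails.** For every subspace $V$ of dimension $\min\{d,2K\}$ containing the rows of $W^\star$, the projection of $q$ onto $V$ has a density $p$. Its $C^\beta$ norm on the unit ball around any $x\in V$ is at most $\Lambda e^{-\|x\|/\Lambda}$.
- **(S3) Mass near the boundary.** Each such $p$ is at least $1/\Lambda$ within distance $1/\Lambda$ of $x_0$.

With $k=\lceil\beta\rceil$, the $C^\beta$ norm bounds the derivatives through order $k-1$ and the $(\beta-k+1)$-Hölder constant of those of order $k-1$. For example, take any random vector with uniformly subexponential one-dimensional marginals and add independent standard Gaussian noise. Under (S1), its law satisfies (S2) and (S3) for every $\beta$, with a dimension-free $\Lambda$.

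The learner knows $\beta,\Lambda,\gamma$, but not $q$ or $\theta^\star$. Positive constants $c,C$ depend only on $(\beta,K,\Lambda)$ and may change between occurrences. Throughout, $\gamma$ is smaller than such a constant.

**Assumption 3.2 (LWE).** For every constant $D$ there are moduli $Q\le\mathrm{poly}(n)$ and efficiently samplable integer noise $\nu$ with the following two properties. First, $n+|\nu|\le Qn^{-D}$ except with negligible probability. Second, for uniform $s\in\{\pm1\}^n$, no randomized polynomial-time algorithm distinguishes polynomially many samples $(a,\ a\cdot s+\nu\bmod Q)$, with $a$ uniform in $\mathbb Z_Q^n$, from uniform samples with non-negligible advantage.

This is binary-secret LWE with polynomial modulus-to-noise ratio. It follows from the standard version (Regev, 2009) by the reductions of Brakerski et al. (2013) and Micciancio (2018). Only Theorem 3.3(a) uses it.

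### 3.2 Theoretical Guarantees

A *statistical-query* (SQ) learner sees $\mu$ only through an oracle that returns $\mathbb E_\mu\phi$, for chosen $|\phi|\le1$, up to a given tolerance (Kearns, 1998).

**Theorem 3.3 (No Efficient Improvement Above the Threshold).** *Fix $\beta>0$, $K=2$, and a sufficiently large $\Lambda=\Lambda(\beta)$. In each case below, there is a sequence of $\beta$-smooth instances and sources, with $\gamma\to0$, on which the learner's output $\hat h$ satisfies*
$$\mathbb E\,L(\hat h)\ge(1-o(1))\,L(\theta_{\rm s}).$$

*(a) Assumption 3.2 holds, and the learner and its output run in time $\mathrm{poly}(d,1/\gamma)$. For any fixed $0<\alpha<1/(\beta+1)$, the instances can be chosen with $\gamma\le L(\theta_{\rm s})\le\gamma^\alpha$.*

*(b) The learner makes at most $e^{c\log^2(1/\gamma)}$ statistical queries of tolerance at least $e^{-c\log^2(1/\gamma)}$ to an adversarial oracle. Here $L(\theta_{\rm s})=\Theta\big(\gamma^{1/(\beta+1)}\log(1/\gamma)\big)$.*

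The output need not be linear. The next result shows that the obstruction is purely computational.

**Proposition 3.4 (The Hard Instances Are Recoverable).** *In both hard families, exhaustive search recovers $\theta^\star$ from $O(d/\gamma)$ unlabeled samples with probability $1-2^{-\Omega(d)}$. The instances satisfy conditions A1–A4 of Anonymous (2027), with two pure components and identification margin $\lambda(1-2L(\theta_{\rm s}))$, where $\lambda$ is the anchor weight of that paper.*

That margin never exceeds $\lambda$. Thus even nearly perfect recoverable structure does not make adaptation tractable. The source must also localize the boundary.

## 4 How Far Can Entropy Minimization Correct Errors?

Let $H(s)$ be the entropy of $\pi=\mathrm{softmax}(s)$. Its negative gradient is
$$\Psi(s)=\sum_{i<j}\pi_i\pi_j(s_i-s_j)(\mathbf 1_i-\mathbf 1_j),\tag{1}$$
where $\mathbf 1_i$ is the $i$th basis vector. We rescale the source once and then run ordinary online entropy minimization on fresh samples $X_n\sim\mu$:
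$$\theta_0=A\gamma^{-1/(\beta+1)}\theta_{\rm s},\qquad \theta_{n+1}=\theta_n+\eta_n\Psi(\theta_n\tilde X_n)\tilde X_n^\top.\tag{2}$$

**Support and leakage.** Up to normalization, entropy under $\mu$ equals entropy under $q$ minus entropy on the deleted band. Minimizing it therefore *maximizes* uncertainty on the missing points, which lie along the true boundary.

Write $\theta=R\theta^\star+\delta\vartheta$, where $\vartheta\perp\theta^\star$ is a unit head and $\delta\ge0$. Put $\beta_1=\min\{\beta,1\}$. For small $\delta$ and large $R$, Proposition B.4 bounds the mean update in the direction $\vartheta$, up to the same normalization, by
$$e^{-R\gamma}\Big(-\underbrace{c\gamma\delta}_{\text{support from the band}}+\underbrace{C(\gamma+1/R)^{1+\beta_1}}_{\text{leakage from the background}}\Big).$$
Once $R\gg\gamma^{-1/(1+\beta_1)}$, this drift keeps $\delta$ bounded. Entropy descent also increases $\|\theta\|$, so the angle to $\theta^\star$ tends to zero.

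**Theorem 4.1 (Complete Correction by Entropy Minimization).** *Let Assumption 3.1 hold with $\beta\le1$. There are constants $A,c_0,C$ such that the following holds for every $\zeta\in(0,1)$. Suppose that $L(\theta_{\rm s})\le c_0\gamma^{1/(\beta+1)}$ and that the deterministic steps $\eta_n\ge0$ satisfy $\sum_n\eta_n^2\le c_0\zeta/d$. Then, with probability at least $1-\zeta$, the iterates (2) satisfy*
$$L(\theta_n)\le\frac{C}{\gamma^3\sum_{i<n}\eta_i}\qquad\text{for all }n\ge1.\tag{3}$$

If $\sum_n\eta_n=\infty$, the error tends to zero and no early stopping is needed. Taking $N$ equal steps gives error at most $\xi$ with $N=O(d/(\zeta\gamma^6\xi^2))$ samples. We have not optimized this polynomial.

Smoother instances are also $1$-smooth, so entropy minimization corrects them from source error $c\sqrt\gamma$. We next show that extra smoothness does not help it further.

**Confidence-maximizing flows.** For two classes and zero bias, write the logit difference as $w\cdot x$. A *confidence-maximizing flow* is a locally absolutely continuous curve $w_\tau\ne0$ satisfying, for almost every $\tau$,
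$$\dot w_\tau=\mathbb E_\mu[\psi_\tau(w_\tau\cdot X)X]+\lambda_\tau w_\tau,\qquad u\,\psi_\tau(u)\ge0\ \text{ for all }u.$$
The force $\psi_\tau$ and the scalar $\lambda_\tau$ are otherwise arbitrary, provided the expectation exists. This covers entropy, hard pseudo-labels (Lee, 2013), filtering or reweighting by confidence, all temperature schedules, weight decay, and weight normalization. It does not cover preconditioning or augmentation.

**Theorem 4.2 (Square-Root Barrier).** *Let $d=K=2$ and $q=\mathcal N(0,\mathrm{diag}(2,1))$, and let the true boundary be $x_1+x_2=0$. This instance is $\beta$-smooth for every $\beta$, with a suitable $\Lambda(\beta)$. For every $\varepsilon\in[C\sqrt\gamma,c]$ there is a zero-bias source of error $\varepsilon$ such that every confidence-maximizing flow started from a positive multiple of it has error at least $\varepsilon$ at all times.*

For odd $\psi_\tau$, the bias gradient on this instance vanishes at zero bias by symmetry. Appendix B proves both theorems.

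## 5 Extrapolated Entropy Minimization

By Theorem 4.2, a per-sample force that passes $\sqrt\gamma$ must sometimes oppose the current prediction. We construct one that cancels the background leakage and retains the support from the band.

### 5.1 Methodology

Let $(\mathsf Df)(s)=f(s/2)$ double the temperature. The *extrapolated entropy* of order $k$ and its force are
$$H_k=\prod_{j=1}^{k-1}(I-2^{-j}\mathsf D)H,\qquad \Psi_k=-\nabla H_k=\prod_{j=1}^{k-1}(I-2^{-j-1}\mathsf D)\Psi.\tag{4}$$
Thus $H_1=H$ and $H_2(s)=H(s)-\tfrac12H(s/2)$. For two classes, descent on $H_2$ sharpens uncertain predictions and softens very confident ones. All $k$ terms use the same logits.

Take $k=\lceil\beta\rceil$, initialize as in (2), and update $\theta_{n+1}=\theta_n+\eta_n\Gamma(\theta_n,X_n)$ with
$$\Gamma(\theta,x)=\begin{cases}\Psi_k(\theta\tilde x)\tilde x^\top+c_1\gamma\,\theta,&\|\theta\|<A\gamma^{-1/2},\\[2pt] \Psi(\theta\tilde x)\tilde x^\top,&\text{otherwise.}\end{cases}\tag{5}$$
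The term $c_1\gamma\theta$ slowly lowers the temperature until ordinary entropy can take over.

### 5.2 Guarantee

**Theorem 5.1 (Complete Correction up to the Threshold).** *Let Assumption 3.1 hold with $\beta>1$. There are constants $A,c_0,c_1,C$ such that, if $L(\theta_{\rm s})\le c_0\gamma^{1/(\beta+1)}$ and the steps are as in Theorem 4.1, the iterates (5) satisfy (3) with probability at least $1-\zeta$.*

Appendix C gives the proof. Under LWE, Theorems 3.3, 4.1 and 5.1 show that the critical exponent for binary instances is exactly $1/(\beta+1)$ for every $\beta>0$. On the instance of Theorem 4.2, two temperatures already enlarge the correctable source error from order $\gamma^{1/2}$ to order $\gamma^{1/3}$.

## 6 Conclusion

For linear heads on smooth targets with an empty margin band, efficient adaptation needs a source that localizes the boundary to accuracy about $\gamma^{1/(\beta+1)}$, in the worst case and assuming LWE. Entropy minimization reaches this limit when $\beta\le1$, and extrapolated entropy reaches it when $\beta>1$. The analysis assumes noiseless labels, known $\beta$ and $\gamma$, and frozen features. We have not tested the new objective empirically.

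## A Proofs for the Computational Limits

### A.1 Preliminaries and proof structure

We delete a periodic family of bands and average over the period. The central band stays empty, while the others merge into a smooth background. Sections A.2 and A.3 show that its direction is hard to find. Section A.4 shows that it is identifiable.

Write $x=(t,z)\in\mathbb R\times\mathbb R^n$, and let $q_0$ be the standard Gaussian law. Set $\Omega=c\gamma^{-1/(\beta+1)}$ for a small constant $c$. Choose $\kappa\ge\sqrt n$ and put $\varepsilon=\kappa/\Omega$. Both applications will have $\varepsilon\to0$. For $s\in\{\pm1\}^n$, define
$$v=s/\sqrt n,\qquad \ell_v(x)=t+\varepsilon\,v\cdot z,\qquad \gamma'=\gamma\sqrt{(1+\varepsilon^2)/2}.$$
The label is $\operatorname{sign}\ell_v$, and the source predicts $\operatorname{sign}t$. For the corresponding unit-norm true head, $g\ge\gamma$ is equivalent to $|\ell_v|\ge\gamma'$.

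Let $\omega/\Omega$ have a fixed $C^\infty$ density $f$ supported in $[1,2]$. Define
$$\chi(y)=\Pr_\omega\big(\operatorname{dist}(\omega y,\mathbb Z)\ge\omega\gamma'\big),\qquad d\mu_v\propto\chi(\ell_v)\,dq_0 .$$

**Lemma A.1 (One band in a smooth background).** *We have $\chi(y)=\mathbf 1\{|y|\ge\gamma'\}(1-S(y))$, where $0\le S\le C\gamma\Omega$ and $\|S\|_{C^\beta}\le1/2$. Consequently $\mu_v$ is the target of a $\beta$-smooth instance.*

*Proof.* Since $4\Omega\gamma'<1$, the events $|y-j/\omega|<\gamma'$, $j\in\mathbb Z$, are disjoint. Hence $\chi(y)=1-\mathbf 1\{|y|<\gamma'\}-S(y)$, where summing the densities of $j/\omega$ over $j\neq0$ gives
$$S(y)=\Omega\int_{-\gamma'}^{\gamma'}\Phi(\Omega(y+u))\,du,\qquad \Phi(u)=\sum_{j\ge1}\frac j{u^2}f\Big(\frac j{|u|}\Big).$$
The function $\Phi$ vanishes on $|u|<1/2$. So $S$ vanishes on $|y|<\gamma'$, which gives the product formula.

For $|u|\ge1/2$, at most $|u|+1$ terms of $\Phi$ contribute, and each has $i$th derivative $O(|u|^{-1-i})$. Thus $\|\Phi^{(i)}\|_\infty\le C_i$ and $\|S^{(i)}\|_\infty\le C_i\gamma\Omega^{i+1}$. With $k=\lceil\beta\rceil$,
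$$|S^{(k-1)}(y)-S^{(k-1)}(y')|\le C\gamma\Omega^k\min\{1,\Omega|y-y'|\}\le C\gamma\Omega^{\beta+1}|y-y'|^{\beta-k+1}.$$
The choice of $\Omega$ gives the Hölder bound.

Take $dq\propto(1-S(\ell_v))\,dq_0$. On any subspace containing the true normal, its marginal is the standard Gaussian density times the same normalized factor. This gives (S2) and (S3), with $x_0=0$. Condition (S1) holds with constant one. □

For every event $E$, the lemma gives $\mu_v(E)=(1+o(1))q_0(E)+O(\gamma)$. Also $\gamma/\varepsilon\le\gamma\Omega\to0$. Under $q_0$, the source has error $\varepsilon_0=\arctan(\varepsilon)/\pi$, so $L(\theta_{\rm s})=(1+o(1))\varepsilon_0$. It therefore suffices to prove, for uniform $s$, that
$$\mathbb E\,q_0(\hat h\ne\operatorname{sign}\ell_v)\ge\varepsilon_0-o(\varepsilon).\tag{6}$$

### A.2 Statistical queries

*Proof of Theorem 3.3(b).* Take $\kappa=\lceil\log(1/\gamma)\rceil$ and $n=\kappa^2$. Put $D_v=\chi(\ell_v)-\mathbb E_\omega(1-2\omega\gamma')$. This is an average over $\omega$ of bounded, $1$-periodic, mean-zero functions of $\omega\ell_v$.

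Suppose $|v\cdot v'|\le1/2$. Given $t,\omega,\omega'$, the pair $(\omega\ell_v,\omega'\ell_{v'})$ is Gaussian with covariance at least $\kappa^2I/2$. By Poisson summation, its density modulo $\mathbb Z^2$ is within $Ce^{-c\kappa^2}$ of one. Hence $|\mathbb E_{q_0}D_vD_{v'}|\le Ce^{-c\kappa^2}$. For independent $v,v'$, Hoeffding's inequality gives $\Pr(|v\cdot v'|>1/2)\le2e^{-n/8}$.

Fix $|\phi|\le1$, and let $\sigma_v$ be the sign of $\mathbb E_{q_0}\phi D_v$. By Cauchy–Schwarz,
$$\mathbb E_v|\mathbb E_{q_0}\phi D_v|\le\|\mathbb E_v\sigma_vD_v\|_{L^2(q_0)}\le\big(\mathbb E_{v,v'}|\mathbb E_{q_0}D_vD_{v'}|\big)^{1/2}\le Ce^{-c\kappa^2}.$$
Moreover,
$$\mathbb E_{\mu_v}\phi-\mathbb E_{q_0}\phi=\frac{\mathbb E_{q_0}[(\phi-\mathbb E_{q_0}\phi)D_v]}{\mathbb E_{q_0}\chi(\ell_v)},$$
and the denominator is at least $1/2$.

Run the learner with the answers $\mathbb E_{q_0}\phi$. Its queries and output are then independent of $v$. If the constant in the theorem is small enough, Markov's inequality and a union bound show that all these answers are valid for $\mu_v$, except with probability $Ce^{-c\kappa^2}=o(\varepsilon)$. The oracle gives them whenever they are valid.

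Finally, $v$ and $-v$ are equally likely, and at least one of $\ell_v(x),\ell_{-v}(x)$ has the sign of $t$. So no predictor independent of $v$ has smaller average error than $\operatorname{sign}t$. This proves (6). □

### A.3 Learning with errors

Let $n$ be even and take $\kappa=n$. Let $\gamma$ be a fixed inverse power of $n$, small enough that $\varepsilon\le\gamma^\alpha$. The learner then uses at most $N=\mathrm{poly}(n)$ samples.

Take $Q$ and $\nu$ from Assumption 3.2 in dimension $n/2$, with $D$ to be chosen. A *planted list* consists of LWE samples in dimension $n$ with this modulus and noise. As usual, real numbers are handled to polynomially many bits, at negligible cost in probability.

**Lemma A.2 (Sampling the target).** *For large enough $D$, a polynomial-time procedure turns a planted list with any secret $s$ into a sample whose law is within total variation $\varepsilon/n$ of $\mu_v^N$.*

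*Proof.* Given an LWE sample $(a,b)$, draw $\omega$, $t\sim\mathcal N(0,1)$, and $u$ uniform in $[0,1)^n$. Put $a'=(a+u)/Q$ and $r=\omega\varepsilon/\sqrt n\ge\sqrt n$. Draw $z'\in a'+\mathbb Z^n$ with probability proportional to $e^{-\|z'\|^2/2r^2}$, which can be done one coordinate at a time. Set $z=z'/r$, and accept $(t,z)$ if
$$\operatorname{dist}(\omega t+b/Q,\mathbb Z)\ge\omega\gamma'.$$

The point $a'$ is uniform on the torus. By Poisson summation, the normalizing sum for $z'$ is $(2\pi r^2)^{n/2}(1+O(ne^{-2\pi^2r^2}))$, uniformly in $a'$. Hence, given $(\omega,t)$, the law of $z$ is negligibly far from standard Gaussian.

Since $s$ is integral and $z'\cdot s=\omega\varepsilon\,v\cdot z$,
$$\omega t+b/Q\equiv\omega\ell_v(t,z)+(\nu-u\cdot s)/Q\pmod 1.$$
The last term is $O(n^{-D})$ except with negligible probability. Also, $\omega t$ has bounded density modulo one. So the decision agrees with the test $\operatorname{dist}(\omega\ell_v,\mathbb Z)\ge\omega\gamma'$, except with probability $O(n^{-D})$.

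On Gaussian inputs, that test accepts with probability at least $1/2$ and produces exactly $\mu_v$. Use $4(N+n)$ trials, pad the output arbitrarily if fewer than $N$ are accepted, and take $D$ large. □

Run the learner on the sample produced from a list $\mathcal S$. Let $I(x,\mathcal S)$ indicate that its prediction at $x$ differs from $\operatorname{sign}t$. For $J\subseteq[n]$, put
$$s^J=\prod_{j\in J}s_j,\qquad b_J(x)=\mathbb E[I(x,\mathcal S)s^J],$$
where the expectation is over uniform $s$, a planted list, and all coins.

**Lemma A.3 (No low-degree correlation).** *For fixed $m$, the sum $\sum_{1\le|J|\le m}\mathbb E_{q_0}b_J^2$ is negligible.*

*Proof.* We build a distinguisher for a challenge in dimension $n/2$. Choose $J$ uniformly among the sets in the sum, and extend it to a set $J'$ of size $n/2$. Choose uniform signs $s_{J'}$. Place the challenge coordinates outside $J'$. For each sample, fill the coordinates in $J'$ uniformly and add their inner product with $s_{J'}$ to $b$. Call the resulting list $\mathcal S$.

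If the challenge is planted, $\mathcal S$ is planted with a uniform secret. If the challenge is uniform, $\mathcal S$ is independent of $s_{J'}$.

Independently, generate a planted list $\mathcal S'$ with a known uniform secret $s'$, and draw $x\sim q_0$. Using independent coins for the two runs, compute
$$I(x,\mathcal S)s^J\cdot I(x,\mathcal S')s'^J\in[-1,1].$$
Its mean is $\mathbb E_J\mathbb E_{q_0}b_J^2$ in the first case and zero in the second. By Assumption 3.2, the difference is negligible. There are only polynomially many sets $J$. □

*Proof of Theorem 3.3(a).* By Lemma A.2, it suffices to prove (6) for the simulated sample. Expand the indicator of a source error in orthonormal Hermite polynomials:
$$E(x,s)=\mathbf 1\{\operatorname{sign}\ell_v\ne\operatorname{sign}t\}=\sum_{l\ge0}c_l(t/\varepsilon)\,h_l(v\cdot z).$$
The functions $c_l$ do not depend on $\varepsilon$, and
$$\sum_lc_l(u)^2=c_0(u)=\Pr(\mathcal N(0,1)>|u|)\le1/2.$$
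The learner's error minus $\varepsilon_0$ equals $\mathbb E[I(1-2E)]$, which is at least $-2\mathbb E[I(E-c_0)]$. Split $E-c_0=P+T$, where $P$ contains the degrees $1,\dots,m$.

For the tail, Cauchy–Schwarz in $z$ and the bounded density of $t$ give
$$\mathbb E|T|\le\varepsilon\tau_m,\qquad \tau_m=\int_{\mathbb R}\Big(\sum_{l>m}c_l(u)^2\Big)^{1/2}du.$$
The integrand is dominated by the integrable function $\sqrt{c_0}$, so $\tau_m\to0$.

As a function of $s$, we can write $P=\sum_{|J|\le m}P_J(x)s^J$, with $\sum_J\mathbb EP_J^2\le1$. By Cauchy–Schwarz and Lemma A.3, the nonempty sets contribute a negligible amount to $\mathbb E[IP]$. For the empty set, the identity $\mathbb E_z[h_l(v\cdot z)h_{l'}(v'\cdot z)]=\mathbf 1\{l=l'\}(v\cdot v')^l$ gives
$$\mathbb E_zP_\emptyset^2=\sum_{l=1}^mc_l^2\,\mathbb E(v\cdot v')^l\le c_0/n.$$
Here odd moments vanish and positive even moments are at most $1/n$. Thus $\mathbb E|P_\emptyset|\le C\varepsilon/\sqrt n$.

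The learner's error is therefore at least $\varepsilon_0-2\varepsilon\tau_m-o(\varepsilon)$ for every fixed $m$. This proves (6). □

### A.4 Recoverability

*Proof of Proposition 3.4.* Let $v'\ne v$, so that $\|v-v'\|\ge2/\sqrt n$. With $q_0$-probability at least $1/2$, both $|v'\cdot z|\le2$ and $|(v-v')\cdot z|\ge1/\sqrt n$. On this event,
$$|\ell_v-\ell_{v'}|\ge\varepsilon/\sqrt n\ge1/\Omega\ge2\gamma'.$$
Hence the interval of $t$ on which $|\ell_{v'}|<\gamma'$ lies in $[-3,3]$ and avoids the true band. It follows that $\mu_v(|\ell_{v'}|<\gamma')\ge c\gamma$. After $Cn/\gamma$ samples, a union bound over the $2^n$ candidates shows that only $v$ has an empty band, with probability at least $1-2^{-n}$.

Take the two true halfspaces as components. They are pure, which is A1, and the search above recovers them, which is A2. Use every source prediction as an anchor. Use the affinity $\mathbf 1\{\|x-x'\|<\gamma\}$, which vanishes across the band. By central symmetry, the source has error rate $L(\theta_{\rm s})$ within each class. The support constant in A3 is then $\lambda(1-L(\theta_{\rm s}))$, and the leakage in A4 is $\lambda L(\theta_{\rm s})$. □

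## B Proofs for Entropy Dynamics

### B.1 Preliminaries and proof structure

We first introduce coordinates along each pairwise boundary. Section B.2 estimates the mean update, Section B.3 controls the stochastic trajectory, and Section B.4 proves the barrier.

Write $\theta=R\theta^\star+\delta\vartheta$ as in Section 4, choosing $\vartheta$ arbitrarily if $\delta=0$. Unless stated otherwise, $R$ exceeds a large constant and $\delta\le a$, where $a\le1$ is a small constant. The constants in the force estimates do not depend on $a$.

Put $Z(x)=\vartheta\tilde x$ and $Z_{ij}=Z_i-Z_j$. Choose $V$ as in (S2) containing the linear parts of all rows of $\theta^\star$ and $\vartheta$. All integrals below reduce to $V$, with density $p$.

**Scalar bounds.** Let $\psi(u)=u/(2+2\cosh u)$ and $B(u)=(1+|u|)e^{-|u|}$. For two classes, $\Psi(s)=\psi(s_1-s_2)(\mathbf 1_1-\mathbf 1_2)$. The function $B$ decreases in $|u|$, and
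$$|\psi|+|\psi'|\le CB,\qquad B(u+u')\le B(u)e^{2|u'|},\qquad \psi(u)\ge\tfrac14ue^{-u}\quad(u\ge0).$$
For fixed $r\ge0$, the substitution $t=\gamma+u/R$ gives
$$\int_\gamma^\infty t^rB(Rt)\,dt\le C(\gamma+1/R)^{r+1}e^{-R\gamma}.\tag{7}$$

**Boundary coordinates.** By (S1), $W^\star$ has a right inverse $W^+$ on sum-zero vectors, with norm at most $\Lambda$ and range in $V$. For $i<j$, write
$$x=y+\tfrac t2W^+(\mathbf 1_i-\mathbf 1_j),$$
where $y$ lies on the hyperplane of $V$ on which the true logits $i$ and $j$ tie. Then $t$ is the difference of those two logits at $x$, and the other true logits do not depend on $t$. The Jacobian is a constant in $[c,C]$.

Let $m(y)$ be the lead of the tied pair over the best remaining class, with $m=\infty$ when $K=2$. The cell on which $i,j$ are the two leading true classes is
$$P_{ij}=\{m(y)\ge|t|/2\}.$$
These cells partition $V$ up to a null set. On $P_{ij}$ we have $g=|t|$, and the first true logit exceeds the third by $m+|t|/2$. By (S2),
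$$p(x)\le Ce^{-c(\|y\|+|t|)},\qquad |p(x)-p(y)|\le C|t|^{\beta_1}e^{-c\|y\|}.\tag{8}$$

We use three consequences.

- The band has mass $q(g<\gamma)\le C\gamma\le1/2$.
- Since $\|Z(x)\|\le1+\|x\|$ and $a$ is small, the decay in (8) absorbs factors $e^{C\delta\|Z\|}(1+\|Z\|)^4$.
- For $K\ge3$, the image of $e^{-c\|y\|}dy$ under $m$ has bounded density. Indeed, $m$ is a minimum of $K-2$ affine functions whose gradients along the hyperplane have norm at least $c$, by (S1).

For a set $\mathcal C$ of classes, let $\Psi^{\mathcal C}$ be the force (1) of the softmax restricted to $\mathcal C$.

**Lemma B.1 (Discarding trailing classes).** *Let $s=u+z$. Suppose that a proper subset $\mathcal C$ of the classes contains a maximizer of $u$, and put $G=\max_iu_i-\max_{l\notin\mathcal C}u_l$. Then*
$$\|\Psi(s)-\Psi^{\mathcal C}(s)\|\le CB(G)e^{4\|z\|}.$$

*Proof.* Put $G_i=\max u-u_i$, so that $\pi_i\le e^{-G_i+2\|z\|}$. If $l\notin\mathcal C$, then $G'=\max\{G_i,G_l\}\ge G$ for every $i$, and
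$$\pi_i\pi_l|s_i-s_l|\le e^{-G'+2\|z\|}(G'+2\|z\|)\le B(G)e^{4\|z\|}.$$
The pairs inside $\mathcal C$ sum to $\pi(\mathcal C)^2\Psi^{\mathcal C}$. Finally, $1-\pi(\mathcal C)^2\le2Ke^{-G+2\|z\|}$, and $\Psi^{\mathcal C}$ is bounded because $\pi_i\pi_j\le e^{-|s_i-s_j|}$ for any softmax. □

**Lemma B.2 (Every transverse direction moves a boundary).** *For some pair $i<j$, there is a box $\{\|y-\bar y\|\le c,\ |t|\le c\}$ inside $P_{ij}$ on which $\|x\|\le C$, $p\ge c$, and $Z_{ij}$ has constant sign with $|Z_{ij}|\ge c$.*

*Proof.* Let $\mathbf 1$ be the all-ones vector. For a small constant $r$, set $y_{ij}=x_0+rW^+(\mathbf 1_i+\mathbf 1_j-\frac2K\mathbf 1)$. Classes $i,j$ tie at $y_{ij}$ and lead all others by $r$. So a box of constant size around $y_{ij}$ lies in $P_{ij}$ and in the ball of (S3).

Let $\xi$ be the maximum, over all pairs, of $|Z_{ij}|$ on the section $t=0$ of the corresponding box. An affine function bounded by $\xi$ on such a section differs from a multiple of $t$ by an affine function with coefficients $O(\xi)$. In terms of rows,
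$$\vartheta_i-\vartheta_j=c_{ij}(\theta^\star_i-\theta^\star_j)+O(\xi).$$
For distinct $i,j,l$, adding these identities gives
$$(c_{ij}-c_{il})(\theta_i^\star-\theta_j^\star)+(c_{jl}-c_{il})(\theta_j^\star-\theta_l^\star)=O(\xi).$$
By (S1), all the $c_{ij}$ are within $O(\xi)$ of one number $\bar c$. For $K=2$ this is automatic.

Averaging over $j$ now gives $\vartheta=\bar c\,\theta^\star+O(\xi)$. Taking the inner product with $\vartheta$ yields $\xi\ge c$. Since $Z_{ij}$ is $C$-Lipschitz, a smaller box near a maximizing point has the stated properties. □

**Lemma B.3 (Error and angle).** *A unit head at angle $\alpha\in[0,\pi]$ from $\theta^\star$ has error at least $c\alpha-C\gamma$. A head with $R>0$ and $\delta\le a$ has error at most $Ce^{-R\gamma}$.*

*Proof.* Write the unit head as $\theta^\star\cos\alpha+\vartheta\sin\alpha$, and use the box of Lemma B.2. Suppose $Z_{ij}\ge c$ there, the other sign being symmetric. A point with $t<0$ has label $j$, and it is misclassified if $t\cos\alpha+Z_{ij}\sin\alpha>0$. This holds for $-c\sin\alpha<t<0$ when $\alpha\le\pi/2$, and for every $t<0$ in the box otherwise. These points have $q$-mass at least $c\alpha$. Deleting the band removes at most $C\gamma$.

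For the second claim, a mistake outside the band requires $2a\|Z\|\ge R\gamma$. Apply Markov's inequality, using $\mathbb E_qe^{2a\|Z\|}\le C$. □

### B.2 Support dominates leakage

For a head $v$, define $F(v)=\mathbb E_q[\Psi(\theta\tilde X)\cdot v\tilde X;\ g\ge\gamma]$. The mean update in direction $v$ is $F(v)/q(g\ge\gamma)$, and this denominator lies in $[1/2,1]$.

**Proposition B.4 (Mean entropy force).**
$$F(\vartheta)\le e^{-R\gamma}\big(-c\gamma\delta+C(\gamma+1/R)^{1+\beta_1}\big),\qquad F(\theta/\|\theta\|)\ge c\gamma^2e^{-R\gamma}.$$

*Proof.* We simplify the integral for $F(\vartheta)$ on each cell $P_{ij}$ in two steps.

*Keeping two classes.* Replace $\Psi(\theta\tilde x)\cdot Z$ by $\psi(Rt+\delta Z_{ij}(x))Z_{ij}(x)$. This is exact for $K=2$. Otherwise, by Lemma B.1 and the bounded density of $m$, the error is at most
$$C\int_{|t|\ge\gamma}\int_{m\ge|t|/2}B\big(R(m+|t|/2)\big)e^{-c\|y\|}\,dy\,dt\le C\int_\gamma^\infty\!\!\int_t^\infty B(Ru)\,du\,dt\le C\int_\gamma^\infty uB(Ru)\,du.$$

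*Moving to the boundary.* Replace $Z_{ij}(x)$ by $Z_{ij}(y)$, and then $p(x)$ by $p(y)$. Since $|Z_{ij}(x)-Z_{ij}(y)|\le C|t|$, (8) bounds the change in the integrand by
$$C(|t|+|t|^{\beta_1})B(Rt)e^{-c\|y\|}.$$
Next enlarge the domain of $y$ from $\{m\ge|t|/2\}$ to $\{m\ge0\}$. For each $t$, this costs at most $C|t|B(Rt)$.

By (7), the errors in both steps total at most $C(\gamma+1/R)^{1+\beta_1}e^{-R\gamma}$.

*The main term.* The remaining integral in $t$ has a definite sign. Put $z=Z_{ij}(y)$. Since $\psi$ is odd and integrable,
$$z\int_{|t|\ge\gamma}\psi(Rt+\delta z)\,dt=-\frac{|z|}R\int_{|R\gamma-\delta|z||}^{R\gamma+\delta|z|}\psi(u)\,du\le-\tfrac12\gamma\delta z^2e^{-R\gamma-\delta|z|}.$$
Every boundary point thus contributes a nonpositive amount. The section $t=0$ of the box in Lemma B.2 contributes at most $-c\gamma\delta e^{-R\gamma}$. This proves the first inequality.

*The radial force.* By (1), $\Psi(s)\cdot s=\sum_{i<j}\pi_i\pi_j(s_i-s_j)^2\ge0$. We may therefore restrict the integral to the part of the box where $\gamma+1/R\le t\le\gamma+2/R$. This part has mass at least $c/R$.

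On it, $\delta\|Z\|\le1/4$ for small $a$. Hence $\pi_i\ge c$, $\pi_j\ge ce^{-R\gamma}$, and $s_i-s_j\ge R\gamma$. So $F(\theta)\ge cR\gamma^2e^{-R\gamma}$. Divide by $\|\theta\|\le2R$. □

### B.3 Control of the whole trajectory

Put $\rho_0=A\gamma^{-1/(\beta+1)}$ and $\mathcal R=\{\theta:R\ge\rho_0/2,\ \delta\le a\}$. In the next lemma, $a$ and $A$ are fixed constants.

**Lemma B.5 (Confinement and growth).** *Let $\theta_0=\rho_0\theta_{\rm s}$ and $\theta_{n+1}=\theta_n+\eta_n\Gamma(\theta_n,X_n)$. Suppose that on $\mathcal R$:*

1. *$\mathbb E_\mu\langle\Gamma,\vartheta\rangle\le0$ whenever $\delta\ge a/2$;*
2. *$\mathbb E_\mu\langle\Gamma,\theta/\|\theta\|\rangle\ge c\gamma^2e^{-\gamma\|\theta\|}$;*
3. *$\mathbb E_\mu\|\Gamma\|^2\le Cd$.*

*If $c_0$ is small enough, $L(\theta_{\rm s})\le c_0\gamma^{1/(\beta+1)}$, and $\sum_n\eta_n^2\le c_0\zeta/d$, then (3) holds with probability at least $1-\zeta$.*

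*Proof.* By Lemma B.3, the source is at angle at most $C(L(\theta_{\rm s})+\gamma)$ from $\theta^\star$. For small $c_0$ and $\gamma$, this gives $\theta_0\in\mathcal R$ and
$$\delta_0\le CA\big(c_0+\gamma^{\beta/(\beta+1)}\big)\le a/2.$$
Let $\sigma$ be the first exit time from $\mathcal R$. Put $\Gamma_n=\Gamma(\theta_n,X_n)$ and $\mathcal V=Cd\sum_n\eta_n^2$. We consider three events.

First, $U(\theta)=(\delta-a/2)_+^2$ is the squared distance to a convex set. Therefore
$$U(\theta+h)\le U(\theta)+2(\delta-a/2)_+\langle\vartheta,h\rangle+\|h\|^2.$$
By conditions 1 and 3, $U(\theta_{n\wedge\sigma})+Cd\sum_{i\ge n}\eta_i^2$ is a nonnegative supermartingale starting at $\mathcal V$. So $\delta_{n\wedge\sigma}<a$ for all $n$, except with probability $4\mathcal V/a^2$.

Second, define the martingale
$$M_n=\sum_{i<n\wedge\sigma}\eta_i\big\langle\Gamma_i-\mathbb E[\Gamma_i\mid\theta_i],\ \theta_i/\|\theta_i\|\big\rangle.$$
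By Doob's inequality, $\sup_n|M_n|\le1$, except with probability $\mathcal V$.

Third, by Markov's inequality and a union bound, $\eta_n\|\Gamma_n\|\le1$ for all $n<\sigma$, except with probability $\mathcal V$.

For small $c_0$, all three events hold with probability at least $1-\zeta$. Work on their intersection, and put $Y_n=\|\theta_n\|-M_n$. For $n<\sigma$, convexity of the norm and condition 2 give
$$Y_{n+1}-Y_n\ge c\eta_n\gamma^2e^{-\gamma Y_n}\ge0.\tag{9}$$

Suppose $\sigma$ were finite. Then $\delta_\sigma<a$ and $\|\theta_\sigma\|\ge\rho_0-1$. Also $R_\sigma\ge R_{\sigma-1}-1>0$. Hence $R_\sigma\ge\rho_0-1-a\ge\rho_0/2$, so $\theta_\sigma\in\mathcal R$, a contradiction.

Thus (9) holds for all $n$, and it implies $e^{\gamma Y_{n+1}}-e^{\gamma Y_n}\ge c\gamma^3\eta_n$. Since $R_n\ge Y_n-2$, summing gives $e^{\gamma R_n}\ge c\gamma^3\sum_{i<n}\eta_i$. The second part of Lemma B.3 yields (3). □

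*Proof of Theorem 4.1.* We check the conditions of Lemma B.5. On $\mathcal R$,
$$(\gamma+1/R)^{1+\beta}\le4\gamma\big(\gamma^\beta+(2/A)^{1+\beta}\big).$$
Fix $a$, then take $A$ large and $\gamma$ small. Proposition B.4 gives condition 1. It also gives condition 2, since $R\le\|\theta\|$. Condition 3 holds because $\Psi$ is bounded and (S2) bounds the second moment of each coordinate of $X$. □

### B.4 The barrier for confidence maximization

*Proof of Theorem 4.2.* Write $w=\|w\|(\cos\varphi,\sin\varphi)$. The true normal has angle $\pi/4$, and we put $\alpha=\pi/4-\varphi$. Consider $\varphi\in[-\pi/4,\pi/4)$. Let $U$ and $Y$ be the coordinates of $X$ along $(\cos\varphi,\sin\varphi)$ and $(-\sin\varphi,\cos\varphi)$. Under $q$,
$$Y=\varkappa U+\Xi,\qquad \varkappa=-\frac{\sin\varphi\cos\varphi}{1+\cos^2\varphi},$$
where $\Xi$ is a centered Gaussian independent of $U$, with variance in $[1,2]$ and density $p_\Xi$.

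The band is $|U\cos\alpha+Y\sin\alpha|<\gamma/\sqrt2$. Given $U=u$, it confines $\Xi$ to an interval $I_u$ with center $-(\cot\alpha+\varkappa)u$ and half-length $\gamma/(\sqrt2\sin\alpha)$. The function $\xi p_\Xi(\xi)$ is odd and has bounded derivative. Therefore
$$\big|\mathbb E_q[Y;\ g<\gamma\mid U=u]\big|\le|\varkappa u|\Pr(\Xi\in I_u)+\Big|\int_{I_u}\xi p_\Xi(\xi)\,d\xi\Big|\le\frac{C\gamma|u|}{\sin^2\alpha}.$$
The term $\lambda_\tau w$ does not change the angle, so
$$\dot\varphi=\frac{\mathbb E_q\big[\psi_\tau(\|w\|U)\,U\,(\varkappa+r(U))\big]}{\|w\|\,q(g\ge\gamma)},\qquad \|r\|_\infty\le\frac{C\gamma}{\sin^2\alpha}.$$
The weight $\psi_\tau(\|w\|U)U$ is nonnegative. For a constant $C_1$ and every choice of $\psi_\tau$, it follows that
$$\dot\varphi\le0\ \text{ on }\big[\tfrac\pi{16},\ \tfrac\pi4-C_1\sqrt\gamma\big],\qquad \dot\varphi\ge0\ \text{ on }\big[-\tfrac\pi4,\ -\tfrac\pi{16}\big].$$

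A flow starting at $\varphi_0\in[\pi/8,\ \pi/4-2C_1\sqrt\gamma]$ therefore remains in $[-\pi/8,\varphi_0]$. Its error set is the double wedge between its boundary and the true one, and this wedge contains the initial wedge. So its error never falls below the initial error.

Finally, the initial error is continuous in $\varphi_0$. It is $O(\sqrt\gamma)$ at the right endpoint and at least $c$ at the left endpoint. Hence it takes every value in $[C\sqrt\gamma,c]$. □

## C Proofs for Extrapolated Entropy

### C.1 Expansion of the background force

We retain the notation of Appendix B and set $k=\lceil\beta\rceil$. We first expand the force under $q$ in powers of the temperature, including the contributions from places where three or more classes meet. Section C.2 then isolates the force due to the band.

**Lemma C.1 (Cancellation).** *For every unit head $v\in\operatorname{span}\{\theta^\star,\vartheta\}$,*
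$$\big|\mathbb E_q[\Psi_k(\theta\tilde X)\cdot v\tilde X]\big|\le CR^{-\beta-1}.$$

*Proof.* Fix $\bar\theta=\theta/R$. Since $\delta/R$ is small, $\bar\theta$ satisfies (S1) with constant $2\Lambda$. For $\rho\ge1$, integrate over the fibers of $x\mapsto u=\bar\theta\tilde x$ to write
$$J(\rho):=\mathbb E_q[\Psi(\rho\bar\theta\tilde X)\cdot v\tilde X]=\int\Psi(\rho u)\cdot f(u)\,du.$$
Here $u$ ranges over sum-zero vectors. By (S2), the vector-valued function $f$ has local $C^\beta$ norm at most $Ce^{-c\|u\|}$. We claim that
$$J(\rho)=\sum_{l=2}^ka_l\rho^{-l}+O(\rho^{-\beta-1}),\tag{10}$$
with coefficients $a_l$ independent of $\rho$.

Split the domain according to the ordering of the entries of $u$. For each ordering, use the consecutive gaps $h_1,\dots,h_{K-1}\ge0$, counted from the top, as coordinates. The Jacobian is the same constant for every ordering.

Let $\Psi^{[m]}$ be the force restricted to the leading $m$ classes, so that $\Psi^{[1]}=0$ and
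$$\Psi=\sum_{m=2}^KE_m,\qquad E_m=\Psi^{[m]}-\Psi^{[m-1]}.$$
The term $E_m$ depends only on $h=(h_1,\dots,h_{m-1})$. Lemma B.1, applied to the leading $m$ classes, gives $\|E_m(h)\|\le CB(h_1+\dots+h_{m-1})$.

Let $f_m(h)$ be the integral of $f$ over the remaining gaps. It has bounded $C^\beta$ norm, so it differs from its Taylor polynomial of degree $k-1$ at zero by at most $C\|h\|^\beta$. Rescaling $h$ gives
$$\int_{\mathbb R_+^{m-1}}E_m(\rho h)\cdot f_m(h)\,dh=\sum_{l=0}^{k-1}a_{m,l}\,\rho^{-(m-1)-l}+O(\rho^{-(m-1)-\beta}),\qquad|a_{m,l}|\le C.$$
Powers $\rho^{-l}$ with $l\ge k+1$ can be absorbed into the remainder in (10).

The power $\rho^{-1}$ arises only from $m=2$. If classes $i,j$ lead in that order, its coefficient is
$$\Big(\int_0^\infty\psi\Big)(\mathbf 1_i-\mathbf 1_j)\cdot f_2(0).$$
Exchanging the two leaders reverses $\mathbf 1_i-\mathbf 1_j$. It preserves $f_2(0)$, which is an integral over the face shared by the two orderings. These coefficients therefore cancel in pairs, proving (10).

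The operator $\mathsf D$ sends $J(\rho)$ to $J(\rho/2)$, so it multiplies $\rho^{-l}$ by $2^l$. The factors in (4) thus annihilate the powers $l=2,\dots,k$. Evaluate at $\rho=R\ge2^k$. □

### C.2 The force due to the band

Define $F_k$ like $F$, with $\Psi_k$ in place of $\Psi$.

**Proposition C.2 (Mean extrapolated force).**
$$F_k(\vartheta)\le-c\gamma\delta+CR^{-\beta-1}+C\gamma\big(\delta^3+R^{-1}+R\gamma\big),\qquad |F_k(\theta/\|\theta\|)|\le C(R^{-\beta-1}+\gamma).$$

*Proof.* The quantity $F_k(v)$ is the expectation in Lemma C.1 minus its part on the band. Since $\Psi_k$ is bounded, (8) shows that the band part is $O(\gamma)$ for unit $v$. This proves the second bound.

For the first, apply Lemma B.1 to each of the $k$ terms of $\Psi_k$ on $P_{ij}\cap\{|t|<\gamma\}$. Keeping only classes $i,j$ is exact for $K=2$. Otherwise it costs at most
$$C\int_{-\gamma}^\gamma\int_{m\ge0}B(2^{-k}Rm(y))\,e^{-c\|y\|}\,dy\,dt\le C\gamma/R.$$
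The remaining integrand is $\psi_k(Rt+\delta Z_{ij})Z_{ij}$, where $\psi_k=\prod_{j=1}^{k-1}(I-2^{-j-1}\mathsf D)\psi$. The function $\psi_k$ is odd and has bounded derivatives, and
$$\psi_k'(0)=\frac14\prod_{j=1}^{k-1}(1-2^{-j-2})\ge\frac3{16}.$$
On the band, therefore,
$$\psi_k(Rt+\delta Z_{ij})Z_{ij}\ge\tfrac3{16}\delta Z_{ij}^2-CR\gamma|Z_{ij}|-C\delta^3Z_{ij}^4.$$
Summed over the cells, the first term integrates to at least $c\gamma\delta$, by Lemma B.2. The other two integrate to $O(\gamma(R\gamma+\delta^3))$, by (8). Subtracting the band part from the bound of Lemma C.1 completes the proof. □

*Proof of Theorem 5.1.* We check the conditions of Lemma B.5 for the update (5). Let $\theta\in\mathcal R$.

If $\|\theta\|\ge A\gamma^{-1/2}$, then $R\ge A\gamma^{-1/2}/2$. The verification in the proof of Theorem 4.1 applies, using Proposition B.4 with $\beta_1=1$.

Suppose instead that $\|\theta\|<A\gamma^{-1/2}$. Then
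$$R^{-\beta-1}\le(2/A)^{\beta+1}\gamma,\qquad R^{-1}+R\gamma\le2/\rho_0+A\sqrt\gamma.$$
Choose $a$ small enough to absorb the $\delta^3$ term in Proposition C.2. Next choose $A$ large, and then $\gamma$ small. For a constant $c_1>0$, this gives
$$F_k(\vartheta)\le-c_1\gamma\delta\qquad\text{for }\delta\in[a/2,a].$$
Dividing by $q(g\ge\gamma)\le1$ preserves this inequality. The added term $c_1\gamma\theta$ contributes $c_1\gamma\delta$ in the direction $\vartheta$, so condition 1 holds.

The radial drift is at least $c_1\gamma\|\theta\|-C\gamma$. It is at least $\gamma$, because $\|\theta\|\ge\rho_0/2$ is large. This gives condition 2. Condition 3 holds because $\Psi_k$ is bounded and $c_1\gamma\|\theta\|\le1$. Lemma B.5 now yields (3). □
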